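# A Short Proof of Convergence under Temperature Decoupling in Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization selects one policy at each positive temperature, and one would like this selection to survive as the temperature vanishes. Jhaveri, Wiltzer, Shafto, Bellemare, and Meger showed how to arrange this in general Markov decision processes. If values are computed at a much lower temperature than the one used to act, the policies converge to the reference policy conditioned on the best actions it can play. We give a short, self-contained proof of their theorem, consisting of one bound on a normalizing constant, one fixed-point inequality, and the bounded convergence theorem. The proof gives convergence in total variation for every action space, and so extends their result on return distributions to continuous actions. With an additional convexity argument, we show that the policies also converge without decoupling.

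## 1 Introduction

A Markov decision process (MDP) can have many optimal policies, which may share little besides their expected return. Entropy-regularized reinforcement learning (ERL) breaks such ties by charging for divergence from a reference policy, at a price $\tau>0$ called the temperature. To recover the original objective, one sends $\tau$ to zero. This limit is delicate: the regularized action-values have an error of order $\tau$, and the policy divides that error by $\tau$.

The *temperature decoupling gambit* of Jhaveri et al. [3] computes action-values at a temperature $\sigma\ll\tau$ and acts at temperature $\tau$. Their main theorem [3, Theorem 3.9] identifies the limit of the resulting policies. Its proof has three stages. An induction over Bellman iterates bounds the error in the action-values. A total variation stability theorem for Boltzmann–Gibbs policies then replaces the moving potential by a fixed one. Finally, the zero-temperature limit for a fixed potential is taken as known.

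In this work, we take the limit directly. We subtract from the potential its own essential maximum, which confines the normalizing constant to a fixed interval for every pair of temperatures. At equal temperatures, this gives the value estimate in one line. At unequal temperatures, it lets us pass to the limit in the unnormalized weights and normalize afterward. No stability theorem, entropy inequality, induction, or quoted zero-temperature limit is needed. The complete proof is the two steps that open Appendix A.

The shorter argument also proves more. It shows that the limiting policy is well defined, which [3] leaves implicit, and it improves weak convergence to total variation convergence for continuous actions. Convergence of return distributions [3, Theorem 3.10] follows without the hypothesis that actions are discrete.

## 2 Preliminaries

All sets, functions, and kernels are Borel. We write $M_b(\mathsf S)$ for the bounded functions on $\mathsf S$, with the supremum norm $\|\cdot\|$. For probability measures, $\|\mu-\nu\|_{\rm TV}:=\sup_{\mathsf E}|\mu(\mathsf E)-\nu(\mathsf E)|$. This is half the $L^1$ distance between their densities with respect to any common dominating measure. The $p$-Wasserstein distance on $\mathbb R$ is denoted by $d_p$.

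### 2.1 Markov Decision Processes and Return Distributions

We fix a state space $\mathsf X\subset\mathbb R^m$, an action space $\mathsf A\subset\mathbb R^n$, a transition kernel $P$, a reward $r\in M_b(\mathsf X\times\mathsf A)$, and a discount factor $\gamma\in(0,1)$. A *policy* $\pi$ is a probability kernel from $\mathsf X$ to $\mathsf A$. Starting from $(X_0,A_0)=(x,a)$, it generates a path by $X_t\sim P_{X_{t-1},A_{t-1}}$ and $A_t\sim\pi_{X_t}$ for $t\ge1$.

The *return distribution* $\zeta^\pi_{x,a}$ is the law of $\sum_{t\ge0}\gamma^tr(X_t,A_t)$. Its mean is $q^\pi(x,a)$, and $q^\star:=\sup_\pi q^\pi$. For $p,p'\in[1,\infty)$ and a probability measure $\omega$ on $\mathsf X\times\mathsf A$, we set
$$
d_{p;p',\omega}(\zeta,\zeta'):=\Big(\int d_p(\zeta_{x,a},\zeta'_{x,a})^{p'}\,d\omega(x,a)\Big)^{1/p'}.
$$

### 2.2 Entropy Regularization

Fix a *reference policy* $\pi^{\rm ref}$. For $q\in M_b(\mathsf X\times\mathsf A)$ and $\tau>0$, let
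$$
\mathcal V_\tau q(x):=\tau\log\int e^{q(x,a)/\tau}\,d\pi^{\rm ref}_x(a)
\quad\text{and}\quad
\mathcal V_0q(x):=\operatorname*{ess\,sup}_{\pi^{\rm ref}_x}q(x,\cdot).
$$
Both are measurable in $x$. For the second, note that $\mathcal V_0q(x)>c$ exactly when $\pi^{\rm ref}_x(\{q(x,\cdot)>c\})>0$.

For every $\tau\ge0$, the map $\mathcal V_\tau$ preserves order and commutes with adding constants. Applying it to $q'-\|q-q'\|\le q\le q'+\|q-q'\|$ shows that it is $1$-Lipschitz. Hence
$$
(\mathcal B_\tau q)(x,a):=r(x,a)+\gamma\int\mathcal V_\tau q\,dP_{x,a}
$$
is an order-preserving $\gamma$-contraction of $M_b(\mathsf X\times\mathsf A)$. We call its unique fixed point $q_\tau$. In the notation of [3], this is $q^\star_\tau$ when $\tau>0$, while $q_0$ is the *reference-optimal* action-value function $q^\star_{\rm ref}$.

For $\tau>0$, the *Boltzmann–Gibbs policy* $\mathcal G_\tau q$ has, at state $x$, a density proportional to $e^{q(x,\cdot)/\tau}$ with respect to $\pi^{\rm ref}_x$. The optimal policy of ERL at temperature $\tau$ is $\mathcal G_\tau q_\tau$, although our proofs do not use this fact.

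## 3 Convergence to Optimality: One Bound, Used Twice

In this section, we state the convergence theorems for policies and return distributions. It is convenient to work with the *action gaps*
$$
g_\sigma(x,a):=\mathcal V_0q_\sigma(x)-q_\sigma(x,a),\qquad\sigma\ge0.
$$
By construction, $g_\sigma(x,\cdot)\ge0$ holds $\pi^{\rm ref}_x$-almost everywhere. Our only hypothesis is the coverage assumption of [3, Assumption 3.4], which concerns positive temperatures alone.

**Assumption 3.1.** There is a $p_{\rm ref}>0$ such that $\pi^{\rm ref}_x(\{a:g_\sigma(x,a)=0\})\ge p_{\rm ref}$ for all $\sigma>0$ and $x\in\mathsf X$.

**Definition 3.2.** For $\tau,\sigma>0$, the *decoupled policy* is $\pi^{\tau,\sigma}:=\mathcal G_\tau q_\sigma$. The *optimality-filtered reference policy* is
$$
\pi^{\rm ref,\star}_x:=\pi^{\rm ref}_x(\,\cdot\mid\mathsf N(x)),\quad\text{where}\quad\mathsf N(x):=\{a:g_0(x,a)=0\}.
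$$

Here the filter uses $q_0=q^\star_{\rm ref}$, as does the proof in [3]. The definition printed there uses $q^\star$, and Section 3.1 shows why it must be read as above. We can now state the main theorem.

**Theorem 3.3.** *Suppose Assumption 3.1 holds and $\sigma=\sigma(\tau)>0$ satisfies $\sigma/\tau\to0$ as $\tau\to0$. Then, for every $x\in\mathsf X$, we have $\pi^{\rm ref}_x(\mathsf N(x))\ge p_{\rm ref}$ and*
$$
\lim_{\tau\to0}\|\pi^{\tau,\sigma}_x-\pi^{\rm ref,\star}_x\|_{\rm TV}=0.
$$
(Proof in Appendix A.)

The proof rests on one observation. The weight $e^{-g_\sigma(x,\cdot)/\tau}$ is at most $1$ almost everywhere, and Assumption 3.1 says that it equals $1$ on a set of mass at least $p_{\rm ref}$. Therefore
$$
p_{\rm ref}\le Z_{\tau,\sigma}(x):=\int e^{-g_\sigma(x,a)/\tau}\,d\pi^{\rm ref}_x(a)\le1\qquad\text{for all }\tau,\sigma>0\text{ and }x\in\mathsf X.\tag{1}
$$
With $\tau=\sigma$, this bound gives $\|q_\sigma-q_0\|=O(\sigma)$. With $\sigma\ll\tau$, it keeps the weights from losing all their mass as they converge to the indicator of $\mathsf N(x)$.

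The limit attains the reference-optimal value. Indeed, $\int q_0(x,\cdot)\,d\pi^{\rm ref,\star}_x=\mathcal V_0q_0(x)$, so $q_0=\mathcal B_0q_0$ is the policy evaluation equation of $\pi^{\rm ref,\star}$, and $q^{\pi^{\rm ref,\star}}=q_0$. Because Theorem 3.3 holds in total variation, the return distributions converge too, whatever the action space.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, $d_{p;p',\omega}(\zeta^{\pi^{\tau,\sigma}},\zeta^{\pi^{\rm ref,\star}})\to0$ as $\tau\to0$, for all $p,p'\in[1,\infty)$ and every probability measure $\omega$ on $\mathsf X\times\mathsf A$.* (Proof in Appendix A.)

### 3.1 A Two-State Example

The filter printed in [3, Definition 3.8] agrees with ours when $q^\star=q_0$, for instance when $\mathsf A$ is discrete and every $\pi^{\rm ref}_x$ has full support. In general, however, the theorem is false with $q^\star$ in the filter.

Take states $\{x,y\}$ and actions $\{0,1\}$. At $x$, action $0$ stays at $x$ and action $1$ leads to $y$, which is absorbing. The only nonzero reward is $r(y,1)=1$. Let $\pi^{\rm ref}_x$ be uniform and $\pi^{\rm ref}_y=\delta_0$.

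Then $\mathcal V_\sigma r=0$, so $q_\sigma=r$ for every $\sigma\ge0$. Assumption 3.1 holds with $p_{\rm ref}=1$, and $\pi^{\tau,\sigma}_x$ is uniform at all temperatures. On the other hand,
$$
q^\star(x,1)=\frac{\gamma}{1-\gamma}>\frac{\gamma^2}{1-\gamma}=q^\star(x,0),
$$
so filtering by $q^\star$ would give $\delta_1$. Since limits are unique, Theorem 3.3 covers every case in which the printed statement is true.

## 4 Convergence without Decoupling

Jhaveri et al. leave open whether the ERL-optimal policies $\pi^{\tau,\tau}$ converge outside tabular MDPs. Under Assumption 3.1, they do. The only additional ingredient is the convexity of $q_\sigma$ in $\sigma$, which makes its difference quotients at zero monotone. Nothing in Section 3 depends on this result.

**Theorem 4.1.** *Under Assumption 3.1, the pointwise limit $h:=\lim_{\sigma\downarrow0}(q_0-q_\sigma)/\sigma$ exists and is bounded. If $\sigma=\sigma(\tau)>0$ satisfies $\sigma/\tau\to c\in[0,\infty)$ as $\tau\to0$, then, for every $x$, the measure $\pi^{\tau,\sigma}_x$ converges in total variation to the probability measure $\pi^{(c)}_x$ given by*
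$$
d\pi^{(c)}_x\propto e^{-c\,h(x,\cdot)}\,d\pi^{\rm ref,\star}_x.
$$
*The return distributions converge to $\zeta^{\pi^{(c)}}$ in the sense of Theorem 3.4.* (Proof in Appendix B.)

Ordinary ERL is the case $c=1$. The effect of decoupling is thus to remove the factor $e^{-h}$ from the limit.

## 5 Related Work

The decoupling scheme, the coverage assumption, the function $q^\star_{\rm ref}$, and the limiting policy are all due to Jhaveri et al. [3]. Theirs is the only earlier proof of the decoupling theorem that we know. Our estimate (2) below is also theirs, with the same constant. They reach it through four lemmas and combine it with their stability bound [3, Theorem 3.6]. That bound has four supporting lemmas of its own, although the one based on Pinsker's inequality suffices for policy convergence.

The tools we use are classical. Comparing regularized and unregularized fixed points is standard; see Geist, Scherrer, and Pietquin [1, Proposition 3] for finite MDPs and bounded regularizers. Zero-temperature limits of Gibbs measures with a fixed potential were studied by Hwang [2], and taking pointwise limits of the weights is the usual argument when the optimal set has positive mass. Our contribution is to apply that argument directly to the moving potential, centered so that (1) supplies both the value estimate and the positive mass. Our passage from policies to returns is a telescoping argument in the manner of the simulation lemma of Kearns and Singh [4].

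In finite MDPs, the convergence of ERL-optimal policies is known. Müller and Cayci [5] identify the limit as a generalized maximum entropy optimal policy and prove exponential rates; see also [3, Theorem 2.5]. Theorem 4.1 gives convergence on Borel spaces under Assumption 3.1, without a rate.

## 6 Discussion

We have reduced the temperature decoupling theorem to a bound on a normalizing constant and two elementary steps. Some limitations of the original result remain. Policy convergence is qualitative and holds state by state. Assumption 3.1 is restrictive for continuous actions, since it requires the maximizers to carry positive reference mass. We also do not revisit the distributional dynamic programming algorithms of [3, Section 4], whose analysis makes further use of the stability bound that we avoid here.

## A Proofs for Section 3

Throughout the appendices, limits as $\tau\to0$ are taken along an arbitrary sequence.

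**Proof of Theorem 3.3.**

*Step 1: equal temperatures.* By the definition of $Z$, we have $\mathcal V_\sigma q_\sigma=\mathcal V_0q_\sigma+\sigma\log Z_{\sigma,\sigma}$. Subtract the fixed-point equations of $q_\sigma$ and $q_0$, and use (1) and the $1$-Lipschitz property of $\mathcal V_0$:
$$
\|q_\sigma-q_0\|\le\gamma\|\mathcal V_\sigma q_\sigma-\mathcal V_0q_0\|\le\gamma\|q_\sigma-q_0\|+\gamma\sigma\log(1/p_{\rm ref}).
$$
With $C:=\frac{\gamma}{1-\gamma}\log(1/p_{\rm ref})$, this gives
$$
\|q_\sigma-q_0\|\le C\sigma,\quad\text{and hence}\quad\|g_\sigma-g_0\|\le2C\sigma.\tag{2}
$$

*Step 2: decoupled temperatures.* Fix $x$. By (2), $\|g_\sigma-g_0\|/\tau\to0$. Since $g_0(x,\cdot)\ge0$ almost everywhere,
$$
e^{-g_\sigma(x,\cdot)/\tau}=e^{-g_0(x,\cdot)/\tau}\,e^{(g_0-g_\sigma)(x,\cdot)/\tau}\longrightarrow\mathbf 1_{\mathsf N(x)}\qquad\pi^{\rm ref}_x\text{-almost everywhere}.
$$
The left side is at most $1$ almost everywhere, so by bounded convergence the limit also holds in $L^1(\pi^{\rm ref}_x)$. In particular, $Z_{\tau,\sigma}(x)\to\pi^{\rm ref}_x(\mathsf N(x))$, and this number is at least $p_{\rm ref}$ by (1). We may therefore divide:
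$$
\frac{d\pi^{\tau,\sigma}_x}{d\pi^{\rm ref}_x}=\frac{e^{-g_\sigma(x,\cdot)/\tau}}{Z_{\tau,\sigma}(x)}\longrightarrow\frac{\mathbf 1_{\mathsf N(x)}}{\pi^{\rm ref}_x(\mathsf N(x))}=\frac{d\pi^{\rm ref,\star}_x}{d\pi^{\rm ref}_x}\qquad\text{in }L^1(\pi^{\rm ref}_x).
$$
This is convergence in total variation. ∎

**Proof of Theorem 3.4.** The set $\{g_0=0\}$ is Borel, so $\pi^{\rm ref,\star}$ is a policy. Combine Theorem 3.3 with Lemma A.1 below. ∎

### A.1 A Supplemental Lemma for Section 3

We use one standard fact: on the probability measures on a compact interval, $d_p$ metrizes weak convergence for every $p\in[1,\infty)$ [6, Theorem 6.9].

**Lemma A.1.** *Let $\pi^k$ and $\pi$ be policies such that $\delta_k(x):=\|\pi^k_x-\pi_x\|_{\rm TV}\to0$ for every $x$. Then $d_{p;p',\omega}(\zeta^{\pi^k},\zeta^\pi)\to0$ for all $p,p'\in[1,\infty)$ and every probability measure $\omega$.*

*Proof.* The function $\delta_k$ is measurable, since the supremum defining it can be taken over a countable generating algebra. All returns lie in $[-R,R]$, where $R:=\|r\|/(1-\gamma)$.

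Fix a starting pair $(x,a)$ and a horizon $T$. For $0\le j\le T$, let $\mu_j$ be the law of $(X_t,A_t)_{t\le T}$ when $A_1,\dots,A_j$ are drawn from $\pi$ and $A_{j+1},\dots,A_T$ from $\pi^k$. Under both $\mu_{j-1}$ and $\mu_j$, the path up to $X_j$ has the law it has under $\pi$, and the same kernels are applied after $A_j$. Thus
$$
\|\mu_{j-1}-\mu_j\|_{\rm TV}\le\mathbb E^\pi[\delta_k(X_j)].
$$
Truncating the return after time $T$ changes it by at most $\gamma^{T+1}R$. So, for every $1$-Lipschitz $\varphi:\mathbb R\to[0,1]$,
$$
\Big|\int\varphi\,d\zeta^{\pi^k}_{x,a}-\int\varphi\,d\zeta^\pi_{x,a}\Big|\le\sum_{j=1}^T\mathbb E^\pi[\delta_k(X_j)]+2\gamma^{T+1}R.
$$
Let $k\to\infty$, using bounded convergence, and then let $T\to\infty$. We obtain $\zeta^{\pi^k}_{x,a}\to\zeta^\pi_{x,a}$ weakly, and hence in $d_p$. These distances are at most $2R$, so bounded convergence with respect to $\omega$ finishes the proof. ∎

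## B Proofs for Section 4

**Proof of Theorem 4.1.** Let $h_\sigma:=(q_0-q_\sigma)/\sigma$, so that $\|h_\sigma\|\le C$ by (2). Fix $\sigma>0$ and $\theta\in(0,1)$, and put $u:=\theta q_\sigma+(1-\theta)q_0$. Since $q_0(x,\cdot)\le\mathcal V_0q_0(x)$ almost everywhere,
$$
\mathcal V_{\theta\sigma}u\le\mathcal V_{\theta\sigma}(\theta q_\sigma)+(1-\theta)\mathcal V_0q_0=\theta\,\mathcal V_\sigma q_\sigma+(1-\theta)\mathcal V_0q_0.
$$
Hence $\mathcal B_{\theta\sigma}u\le u$. Iterating this order-preserving contraction gives $q_{\theta\sigma}\le u$, which rearranges to $h_{\theta\sigma}\ge h_\sigma$. So, as $\sigma\downarrow0$, the functions $h_\sigma$ increase pointwise to a Borel function $h$ with $\|h\|\le C$.

Now fix $x$ and let $\tau\to0$ with $\sigma/\tau\to c$, so that $\sigma\to0$ as well. The density of $\pi^{\tau,\sigma}_x$ with respect to $\pi^{\rm ref}_x$ is proportional to
$$
e^{-g_0(x,\cdot)/\tau}\,e^{-(\sigma/\tau)h_\sigma(x,\cdot)}.
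$$
Outside a $\pi^{\rm ref}_x$-null set, these weights are uniformly bounded and converge to $\mathbf 1_{\mathsf N(x)}e^{-c\,h(x,\cdot)}$. They therefore converge in $L^1(\pi^{\rm ref}_x)$. By Theorem 3.3, the limit has integral at least $p_{\rm ref}e^{-cC}>0$. Normalizing gives $\pi^{\tau,\sigma}_x\to\pi^{(c)}_x$ in total variation, and Lemma A.1 gives the convergence of return distributions. ∎
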